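# Exact Denoising and Faster-than-Parametric Minimax Rates for Deep Neural Operators in Functional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional autoregressions on the torus whose transition operator is a deep tanh neural operator with generic pointwise weights, no additive output term, and unknown nonparametric nonlocal terms. The noise is Gaussian of Matérn type with smoothness $\nu$, and the nonlocal terms are smoother than the noise. We prove that a single transition almost surely determines the weights, every hidden layer, and the realized noise, with Hölder stability. Suppose in addition that the pointwise part is contractive and that the nonlocal terms are affine integral operators with kernels of Sobolev smoothness $\beta>0$. Then the minimax rate of the squared one-step forecast error, in probability at a uniformly chosen time up to $T$, is $T^{-\alpha}$ with $\alpha=1+2(\beta+\nu)/d>1$. When the pointwise terms are removed, no forecast improves on $T^{-\alpha/(\alpha+1)}$. Neither mixing nor stationarity is assumed.

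## 1 Introduction

Neural operators are now widely used to forecast spatial fields from a record of their past evolution. A basic statistical model for this task is the nonlinear functional autoregressive (NFAR) model on $\mathcal H:=L^2(D)$,

$$X_{t+1}(u)=\Psi_0(X_t)(u)+\xi_t(u),\qquad u\in D,\ t\in\mathbb N, \tag{1.1}$$

where $\Psi_0$ is unknown and the $\xi_t$ are independent Gaussian fields with covariance operator $\mathcal Q$.

Suzuki and Terada [12, 13] proved that (1.1) is exponentially $\beta$-mixing when $\Psi_0=\mathcal Q\circ m_0$ and $m_0$ satisfies a growth condition. They derived an oracle inequality for least squares and applied it to Urysohn operators. Their condition requires the output of $\Psi_0$ to be smoother than the noise. The standard neural operator of Kovachki et al. (2023) [9] does not have this property. Each of its layers adds a pointwise term, or skip connection, to an integral term, and the pointwise term carries the roughness of the input to the output. This leaves open how accurately a time series driven by such an operator can be forecast.

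Related analyses treat the noise as something to be averaged out. This applies to the bounds of Reinhardt, Wang, and Zech (2024) [11] for independent data and to those of Oliveira (2026) [10] for dependent data. In the same way, the remainder in the oracle inequality of [12, 13] is at least of order $1/T$. Even in scalar-on-function linear regression, Cai and Yuan (2012) [3] showed that the minimax prediction rate is $T^{-\alpha/(\alpha+1)}$ when the relevant eigenvalues decay like $j^{-\alpha}$.

In this work, we show that skip connections allow the noise to be removed exactly. We consider tanh networks with generic pointwise weights and no additive output term, driven by periodic Matérn-type noise. The nonlocal terms are assumed to be smoother than the noise. Our results are as follows.

1. One transition $(X_t,X_{t+1})$ determines the weights, all hidden layers, and $\xi_t$. No parametric form is assumed for the nonlocal terms (Theorem 3.1).
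2. For integral layers, including Urysohn layers with Sobolev kernels, the normalized squared forecast errors from exact data have a bounded sum over the infinite trajectory (Theorem 3.2).
3. For affine integral layers with Sobolev kernels and a contractive pointwise part, the minimax rate in probability is $T^{-\alpha}$ with $\alpha>1$. Data of accuracy polynomial in $1/T$ suffice to attain it (Theorem 3.3). Without skip connections, the rate is at best $T^{-\alpha/(\alpha+1)}$ (Proposition 3.1).

Thus mutual singularity of measures, the obstacle to mixing emphasized in [12, 13], makes these models easier to learn.

Several ingredients have precedents. Exact identification through singularity is familiar for coefficients of linear stochastic PDEs; see Huebner and Rozovskii (1995) [8]. The principle that a rough signal determines derivatives taken with respect to it appears in Friz and Shekhar (2013) [5] and, quantitatively, in Hairer and Pillai (2013) [7]. Identifiability of ordinary deep tanh networks from noiseless outputs is due to Fefferman (1994) [4] and Vlačić and Bölcskei (2021) [14]; see Grohs and Trödler (2026) [6] for stability. We also use a ridge regression identity of Zhdanov and Kalnishkan (2013) [15]. Our contribution is the recovery of unknown hidden functions from one noisy transition, and the minimax theory that follows from it. All proofs are given in the Appendix.

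## 2 Notation and model

Let $D$ be $[0,1]^d$ with opposite faces identified. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$, also for vector-valued functions. The Fourier coefficients of $f$ are $f^\wedge(k)$, and

$$\|f\|_{\mathcal H^s}^2:=\sum_{k\in\mathbb Z^d}(1+|k|)^{2s}|f^\wedge(k)|^2 .$$

For $s=j+\sigma$ with an integer $j\ge0$ and $\sigma\in(0,1]$, let $C^s$ consist of the functions whose derivatives of order $j$ are $\sigma$-Hölder. The largest of the corresponding seminorms is $[f]_s$. We set $\|\cdot\|_{C^0}:=\|\cdot\|_\infty$.

Fix $\nu>0$ and an integer $r>\nu$. For $v\in\mathbb R^d$, define the difference of order $r$ by

$$\Delta_vf(u):=\sum_{j=0}^r(-1)^{r-j}\binom rj f(u+jv).$$

Fix a depth $L\ge1$ and widths $w_0=1,w_1,\dots,w_L$, and put $w:=w_1+\dots+w_L$. A neural operator $\Psi:\mathcal H\to\mathcal H$ is defined by

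$$h_0=x,\qquad b_\ell=\mathcal K_\ell(h_{\ell-1}),\qquad h_\ell(u)=\tanh\{W_\ell h_{\ell-1}(u)+b_\ell(u)\},\qquad \Psi(x)=a^\top h_L. \tag{2.1}$$

Here $W_\ell\in\mathbb R^{w_\ell\times w_{\ell-1}}$, $a\in\mathbb R^{w_L}$, and $\tanh$ acts componentwise. The nonlocal maps $\mathcal K_\ell:\mathcal H^{w_{\ell-1}}\to\mathcal H^{w_\ell}$ include the biases. We call $\theta:=(W_1,\dots,W_L,a)$ the pointwise weights.

For $x\in\mathbb R$ and $b=(b_1,\dots,b_L)\in\mathbb R^w$, define the ordinary network

$$\mathsf h_0=x,\qquad \mathsf z_\ell=W_\ell\mathsf h_{\ell-1}+b_\ell,\qquad \mathsf h_\ell=\tanh\mathsf z_\ell,\qquad F_\theta(x,b)=a^\top\mathsf h_L .$$

Throughout, $\Psi_0$ has the form (2.1) with weights $\theta_0$. Its internal fields at the input $X_t$ are denoted by $h_{\ell,t}$ and $b_t=(b_{1,t},\dots,b_{L,t})$. Hence

$$\Psi_0(X_t)(u)=F_{\theta_0}(X_t(u),b_t(u)).$$

We call $\theta$ *regular* if all entries of $a$ and all columns of the $W_\ell$ are nonzero, and the first column of each $W_\ell$ is positive and strictly increasing. Regular weights form an open set. The last condition fixes the signs and the order of the hidden units. Every $\theta$ outside a finite union of hyperplanes becomes regular after the units are relabeled and their signs changed, which does not alter the operator.

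## 3 Main results

The following four assumptions are used in all three theorems.

**Assumption 3.1.** The fields $\xi_0,\xi_1,\dots$ are i.i.d., centered and Gaussian, with covariance kernel $\sum_k\lambda_ke^{2\pi ik\cdot(u-v)}$, where $\lambda_k\asymp(1+|k|)^{-d-2\nu}$.

**Assumption 3.2.** $X_1=m+\xi_0$, where $m$ is independent of the noise and $\|m\|_\infty$ is bounded by a constant. Moreover, $\mathbb E\|m\|_{C^s}^p<\infty$ for all $s<\nu$ and $p<\infty$, and $\mathbb E\|\Delta_vm\|^2\lesssim|v|^{2\nu}$.

**Assumption 3.3.** $\theta_0$ belongs to a known compact set $\Theta$ of regular weights.

**Assumption 3.4.** For known $\gamma>\nu$ and $B\ge1$, the maps $\mathcal K_\ell$ are measurable and satisfy $\|\mathcal K_\ell(h)\|_{C^\gamma}\le B(1+\|h\|)$.

Assumption 3.2 says that $m$ is no rougher than the noise; any fixed smooth function qualifies. Assumption 3.4 holds for some $\gamma>\nu$ whenever the components of $\mathcal K_\ell$ have the form $\mathcal Q\circ m_0$ with $m_0$ of linear growth, as in [12, 13].

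The next assumption is imposed only where stated. It concerns the pointwise weights alone, so it does not require $\Psi_0$ to be a contraction.

**Assumption 3.5.** $\rho:=\sup_{\theta\in\Theta}\sup_{x,b}|\partial_xF_\theta(x,b)|<1$.

A sufficient condition is $|a|\prod_\ell\|W_\ell\|_{\rm op}<1$ on $\Theta$.

Constants may depend on $d$, $r$, the architecture, the laws of $m$ and $\xi_0$, and the quantities defining the operator class. They do not depend on $T$ or on the particular $\Psi_0$.

### 3.1 Recovery of the hidden layers from one transition

Suppose that we observe bounded fields $\widetilde X_t$ satisfying

$$\|\widetilde X_t-X_t\|_\infty\le\eta \tag{3.1}$$

for a known $\eta\in(0,1]$. The observation errors are otherwise arbitrary.

Assumption 3.4 gives a known $B_1\ge1$ such that $\|b_t\|_{C^\gamma}\le B_1(1+\|X_t\|_\infty)$. Put $M:=B_1(2+\|\widetilde X_t\|_\infty)$ and $n:=\lceil4\eta^{-1/(r+1)}\rceil$, and let $\mathbf e_1$ be the first coordinate vector. We choose the network that leaves the least rough residual:

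$$(\widetilde\theta_t,\widetilde b_t)\in\operatorname*{arg\,min}_{\theta\in\Theta,\ \|b\|_{C^\gamma}\le M}\big\|\Delta_{\mathbf e_1/n}\{\widetilde X_{t+1}-F_\theta(\widetilde X_t,b)\}\big\|. \tag{3.2}$$

The feasible set is compact for uniform convergence, so a minimizer exists and can be chosen measurably. The criterion does not involve $\mathcal Q$. Let $\widetilde h_{\ell,t}:=\mathsf h_\ell(\widetilde X_t,\widetilde b_t)$, computed with the weights $\widetilde\theta_t$.

**Theorem 3.1 (Recovery from one transition).** Suppose that Assumptions 3.1–3.4 hold. There is a constant $\kappa\in(0,1]$ and, for every $t\ge1$, a random variable $G_t$ with finite moments of all orders, such that almost surely

$$|\widetilde\theta_t-\theta_0|+\|\widetilde b_t-b_t\|_\infty+\max_{0\le\ell\le L}\|\widetilde h_{\ell,t}-h_{\ell,t}\|_\infty\le G_t\,\eta^\kappa. \tag{3.3}$$

This holds simultaneously for all $\eta\in(0,1]$, all observations satisfying (3.1), and all minimizers. Under Assumption 3.5, the moments of $G_t$ are bounded uniformly in $t$ and $\Psi_0$.

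Taking $\widetilde X_t=X_t$ and letting $\eta\to0$ gives the following.

**Corollary 3.1 (Exact denoising).** Under Assumptions 3.1–3.4, a measurable map that does not depend on $\Psi_0$ sends $(X_t,X_{t+1})$ almost surely to $\theta_0$, $b_t$, $(h_{\ell,t})_\ell$, $\Psi_0(X_t)$, and $\xi_t$.

Thus each transition supplies a noiseless input-output pair $(h_{\ell-1,t},b_{\ell,t})$ for every nonlocal map $\mathcal K_\ell$.

### 3.2 Bounded total forecast error

We next learn the nonlocal maps layer by layer.

**Assumption 3.6.** $\mathcal K_\ell=A_\ell\circ\phi_\ell$, where $\phi_\ell$ is a known Lipschitz map from $\mathcal H^{w_{\ell-1}}$ into a separable Hilbert space, and $A_\ell$ is an unknown linear operator with Hilbert–Schmidt norm $\|A_\ell\|_{\rm HS}\le B$.

**Example 3.1 (Integral layers).** Let $\beta\ge0$ and

$$\mathcal K_\ell(h)(u)=\int_DK_\ell(u,v)h(v)\,dv+c_\ell(u),\qquad \int_D\|K_\ell(u,\cdot)\|_{\mathcal H^\beta}^2\,du+\|c_\ell\|^2\le B^2. \tag{3.4}$$

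Assumption 3.6 holds with $\phi_\ell(h)=(J_\beta h,1)$, where $J_\beta$ is the Fourier multiplier $(1+|k|)^{-\beta}$.

**Example 3.2 (Urysohn layers).** Let $\mathcal K_\ell(h)(u)=\int_D\psi_\ell(u,v,h(v))\,dv$. Suppose that $\psi_\ell$ has norm at most $B$ in $L^2(D\times D;H^j(\mathbb R^{w_{\ell-1}}))$, where $j>w_{\ell-1}/2+1$. Let $\mathsf k$ be the reproducing kernel of this Sobolev space. Assumption 3.6 holds with $\phi_\ell(h)=[v\mapsto\mathsf k(\cdot,h(v))]\in L^2(D;H^j)$. This map is bounded and Lipschitz by Sobolev embedding.

For $\omega>0$, define the ridge estimators

$$\widehat A_{\ell,t}:=\operatorname*{arg\,min}_A\Big\{\omega\|A\|_{\rm HS}^2+\sum_{i<t}\|\widetilde b_{\ell,i}-A\phi_\ell(\widetilde h_{\ell-1,i})\|^2\Big\}. \tag{3.5}$$

For $t\ge2$, let $\widehat\Psi_t$ be the operator (2.1) with weights $\widetilde\theta_1$ and nonlocal maps $\widehat A_{\ell,t}\circ\phi_\ell$. Put $\widehat\Psi_1:=0$. The forecast $\widehat Y_t:=\widehat\Psi_t(\widetilde X_t)$ of $X_{t+1}$ uses only the observations up to time $t$. For any forecast $\widehat Y_t$, write

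$$R_t:=\|\widehat Y_t-\Psi_0(X_t)\|^2 .$$

**Theorem 3.2 (Bounded total error).** Suppose that Assumptions 3.1–3.4 and 3.6 hold and that the fields are observed exactly. Construct the forecasts with $\omega=1$, using the exact quantities from Corollary 3.1 in place of their estimates. Then there is a deterministic constant $C$ such that, almost surely,

$$\sum_{t=1}^\infty\frac{R_t}{1+\|X_t\|^2}\le C .$$

If $\phi_1$ is bounded, as in Example 3.2, then $\sum_tR_t\le C$.

For comparison, errors of the parametric order $1/t$ have a divergent sum. Theorem 3.2 requires no contraction, and no smoothness of the kernels in $v$.

### 3.3 Minimax rates for the forecast error

Let $\mathcal F_\beta$ be the class of operators (2.1) satisfying Assumptions 3.3 and 3.4 and condition (3.4). Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Thus $\mathbb P(R_\tau>y)$ is the expected fraction of the first $T$ forecasts whose squared error exceeds $y$. Put

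$$\alpha:=1+\frac{2(\beta+\nu)}d .$$

**Theorem 3.3 (Minimax rate).** Suppose that Assumptions 3.1–3.5 hold and that $\beta>0$.

(i) Suppose that (3.1) holds for $t\le T$ with $\eta=T^{-\alpha/(2\kappa)}$. Then the forecasts (3.5) with $\omega=T^{1-\alpha}$ satisfy

$$\lim_{y\to\infty}\limsup_{T\to\infty}\sup_{\Psi_0\in\mathcal F_\beta}\mathbb P(R_\tau>yT^{-\alpha})=0 .$$

(ii) With the infimum taken over all possibly randomized forecasts $\widehat Y_t$ based on the exact fields $X_1,\dots,X_t$,

$$\lim_{y\to0}\liminf_{T\to\infty}\inf_{(\widehat Y_t)}\sup_{\Psi_0\in\mathcal F_\beta}\mathbb P(R_\tau>yT^{-\alpha})=1 .$$

The two bounds match without logarithmic factors, and the exponent does not depend on the depth or the widths. If the process is stationary and observed exactly, one may apply the procedure to the last $\tau$ fields of the sample. The resulting forecast of the next field has an error distributed as $R_\tau$.

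Part (i) also covers discrete, noisy measurements. Suppose that each field is recorded on a grid of mesh $1/N$, where $N\ge T$, with i.i.d. Gaussian measurement errors. Average the measurements over cubes of side about $N^{-1/2}$. By Lemma A.4 and a union bound, (3.1) then holds for all $t\le T$ with $\eta=N^{-c}$, for some $c>0$, with probability tending to one. Hence polynomially many grid points suffice.

The next result shows that the gain comes from the skip connections. Let $\mathcal F_\beta^0$ be defined like $\mathcal F_\beta$, but with $W_1=\dots=W_L=0$ and a fixed $a$ whose first entry is nonzero.

**Proposition 3.1 (No skip connections).** Suppose that Assumption 3.1 holds, $X_1=\xi_0$, and $\beta>0$. Then Theorem 3.3(ii) holds with $\mathcal F_\beta$ replaced by $\mathcal F_\beta^0$ and $T^{-\alpha}$ replaced by $T^{-\alpha/(\alpha+1)}$.

**Remark 3.1 (Scope).** The rate in Theorem 3.3 holds in probability along the observed trajectory. It is not a bound on the expected risk at an independent copy, which is the criterion in [12, 13]. The exponent $\kappa$ is not explicit and may be very small, and we make no claim about the cost of computing (3.2). The proofs use analyticity of $\tanh$ and do not cover ReLU. Finally, adding an unknown bounded constant to the output affects neither (3.2) nor (3.3). That constant is a Gaussian mean, however, and can only be estimated at rate $1/T$.

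## Appendix: Proofs

All derivatives of $F_\theta$ and of $\mathsf h_1,\dots,\mathsf h_L$ with respect to $(x,b)$ are bounded on $\mathbb R^{1+w}$, uniformly in $\theta\in\Theta$. We use this fact without further mention.

Write $m_t:=X_t-\xi_{t-1}$. This field is uniformly bounded and independent of $\xi_{t-1}$.

### A.1 Finitely many derivatives determine the network

The first lemma is a case of the identifiability theory in [14]. We give a short proof from Ax's theorem [1], which states the following. If $y_1,\dots,y_j\in x\mathbb C[[x]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(x,y_1,\dots,y_j,e^{y_1},\dots,e^{y_j})$ has transcendence degree at least $j$ over $\mathbb C(x)$.

**Lemma A.1.** Let $\theta,\theta'$ be regular and $b,b'\in\mathbb R^w$. Then $F_\theta(\cdot,b)$ is nonconstant. If $F_\theta(\cdot,b)-F_{\theta'}(\cdot,b')$ is constant, then $(\theta,b)=(\theta',b')$.

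*Proof.* Let $\mathcal Z$ be the set of all scalar preactivations of the two networks, regarded as analytic functions of $x$. We first prove the following claim.

$(*)$ If $z_1,\dots,z_N\in\mathcal Z$ are nonconstant and pairwise distinct up to sign, then $1,\tanh z_1,\dots,\tanh z_N$ are linearly independent.

The additive group generated by $\{z-z(0):z\in\mathcal Z\}$ is finitely generated and torsion-free. Let $y=(y_1,\dots,y_j)$ be a basis of it over $\mathbb Z$. Each $z\in\mathcal Z$ equals $z(0)+k_z\cdot y$ for some $k_z\in\mathbb Z^j$, so $\tanh z$ is a rational function of $e^{2y_1},\dots,e^{2y_j}$.

Each preactivation is affine in $x$ or in the hyperbolic tangents of other preactivations. Hence every $y_i$ lies in $\mathbb C(x,e^{2y_1},\dots,e^{2y_j})$. By Ax's theorem, the $e^{2y_i}$ are algebraically independent.

A relation $c_0+\sum_ic_i\tanh z_i=0$ is therefore an identity of rational functions. We may substitute $\zeta p$ for $y$ in it, where $\zeta\in\mathbb R$ and $p\in\mathbb R^j$ has rationally independent coordinates. This gives

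$$c_0+\sum_ic_i\tanh(P_i\zeta+Q_i)=0,\qquad P_i:=k_{z_i}\cdot p\ne0,\quad Q_i:=z_i(0),$$

where the pairs $(P_i,Q_i)$ are distinct up to sign. After changing signs, assume that all $P_i>0$. The identity extends meromorphically to $\zeta\in\mathbb C$.

If some $c_i$ with $i\ge1$ is nonzero, choose such an index with $P_i$ maximal. The pole $(-Q_i+\sqrt{-1}\,\pi/2)/P_i$ can be shared with another index $i'$ only if $P_{i'}$ is an odd multiple of $P_i$. If $c_{i'}\ne0$, this forces $P_{i'}=P_i$ and then $Q_{i'}=Q_i$. The pole is therefore not cancelled, which is a contradiction. This proves $(*)$.

The rows of each $W_\ell$ are nonzero and distinct up to sign. By $(*)$ and induction on $\ell$, the preactivations within each layer of either network are nonconstant and distinct up to sign. In particular, $1$ and the components of $\mathsf h_\ell$ are linearly independent, and $F_\theta(\cdot,b)$ is nonconstant.

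Now suppose that the two outputs differ by a constant. Put $\mathcal S_\ell:=\{\pm\mathsf z_{\ell,i}\}_i$, and define $\mathcal S'_\ell$ likewise. Since all entries of $a$ and $a'$ are nonzero, $(*)$ gives $\mathcal S_L=\mathcal S_L'$.

Suppose that $\mathcal S_\ell=\mathcal S'_\ell$ for some $\ell\ge2$. Each unit of layer $\ell-1$ enters some $\mathsf z_{\ell,i}$ with nonzero weight. Applying $(*)$ to the relation $\mathsf z_{\ell,i}=\pm\mathsf z'_{\ell,i'}$ shows that the preactivation of this unit belongs to $\mathcal S'_{\ell-1}$. By symmetry and downward induction, $\mathcal S_\ell=\mathcal S'_\ell$ for all $\ell$.

Finally, suppose that $\mathsf h_{\ell-1}=\mathsf h'_{\ell-1}$, which is true for $\ell=1$. By linear independence, the rows of $(W_\ell,b_\ell)$ and $(W'_\ell,b'_\ell)$ agree up to order and signs. The condition on first columns makes them equal. Upward induction gives equality in all layers, and then $a=a'$. ∎

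We use the Łojasiewicz inequality in the following form [2, Corollary 2.6.7]. If $U$ and $V$ are continuous semialgebraic functions on a compact semialgebraic set, and $U$ vanishes wherever $V$ does, then $|U|\le C|V|^{\kappa_0}$ for some $\kappa_0\in(0,1]$.

**Lemma A.2.** There are $J\in\mathbb N$, $\kappa_0\in(0,1]$ and $C$ such that, for all $M\ge1$, $\theta,\theta'\in\Theta$, and $|x|,|b|,|b'|\le M$,

$$|\theta-\theta'|+|b-b'|\le e^{CM}\Big(\sum_{j=1}^J\big|\partial_x^jF_\theta(x,b)-\partial_x^jF_{\theta'}(x,b')\big|\Big)^{\kappa_0}.$$

*Proof.* Enlarge $\Theta$ to a finite union of closed cubes of regular weights. Write $\mathsf h=(\mathsf h_1,\dots,\mathsf h_L)\in(-1,1)^w$. For fixed $\theta$ and $x$, the map $b\mapsto\mathsf h$ is a bijection onto this open cube, with inverse

$$b_\ell=\operatorname{artanh}\mathsf h_\ell-W_\ell\mathsf h_{\ell-1}. \tag{A.1}$$

Since $\tanh'=1-\tanh^2$, there are polynomials $P_j$ with $\partial_x^jF_\theta(x,b)=P_j(\theta,\mathsf h)$. By Hilbert's basis theorem, the ideal generated by $P_j(\theta,\mathsf h)-P_j(\theta',\mathsf h')$, $j\ge1$, is generated by the first $J$ of these polynomials, for some $J$. Let $V$ be the sum of their absolute values.

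Suppose that $V=0$ and that $\mathsf h,\mathsf h'$ lie in the open cube. Define $b,b'$ by (A.1) with $x=0$. All derivatives of positive order of $F_\theta(\cdot,b)-F_{\theta'}(\cdot,b')$ vanish at $0$. Analyticity and Lemma A.1 give $(\theta,\mathsf h)=(\theta',\mathsf h')$. Thus, on $(\Theta\times[-1,1]^w)^2$, the function

$$U:=(|\theta-\theta'|+|\mathsf h-\mathsf h'|)\prod_{\ell,i}(1-\mathsf h_{\ell,i}^2)(1-\mathsf h_{\ell,i}'^{\,2})$$

vanishes wherever $V$ does. Hence $U\le CV^{\kappa_0}$.

Under the hypotheses of the lemma, all preactivations are $O(M)$. The product in $U$ is therefore at least $e^{-CM}$, and $\operatorname{artanh}$ is $e^{CM}$-Lipschitz on the relevant range. The claim follows from (A.1). ∎

### A.2 Small-scale behavior of the process

Taylor's formula gives $\|\Delta_vf\|_\infty\lesssim|v|^s\|f\|_{C^s}$ for $s\le r$. Assumption 3.1 gives

$$\mathbb E|\Delta_v\xi_0(u)|^2=\sum_k\lambda_k|e^{2\pi ik\cdot v}-1|^{2r}\lesssim|v|^{2\nu}.$$

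By the Kolmogorov continuity theorem and Fernique's theorem, $\|\xi_0\|_{C^s}$ has Gaussian tails for every $s<\nu$.

Fix $s_0\in(0,\nu)$ such that $s_0+s_1>\nu$, where $s_1:=\min(s_0,1)$. Put

$$\delta_0:=\min\{s_0+s_1,r,\gamma\}-\nu\in(0,1).$$

**Lemma A.3.** Let $\Phi(x,c)$ be a smooth function of a scalar $x$ and a vector $c$, with bounded derivatives of orders $1,\dots,r+1$. For functions $x\in C^{s_0}$ and $c\in C^\gamma$, and for $|v|\le1$,

$$\big\|\Delta_v\{\Phi(x,c)\}-\partial_x\Phi(x,c)\,\Delta_vx\big\|_\infty\le C|v|^{\nu+\delta_0}\big(1+\|x\|_{C^{s_0}}+\|c\|_{C^\gamma}\big)^{r+1}.$$

The constant depends on $\Phi$ only through the derivative bounds and the dimension of $c$.

*Proof.* Put $Y=(x,c)$, and let $N$ be the expression in the last parentheses. Let $P(\zeta)$ be the Taylor polynomial at $0$ of $Y(u+\zeta v)$, of the largest degree strictly below $s_0$. Then $Y(u+jv)=P(j)+E_j$ with $|E_j|\lesssim N|v|^{s_0}$.

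Both $P(j)$ and $Y(u+jv)$ lie within $CN|v|^{s_1}$ of $Y(u)$. Hence

$$\Phi(Y(u+jv))=\Phi(P(j))+\nabla\Phi(Y(u))\cdot E_j+O(N^2|v|^{s_0+s_1}).$$

Take the difference of order $r$ in $j$. The first term contributes $O(N^r|v|^r)$, because $P^{(i)}=O(N|v|^i)$ on $[0,r]$. The second contributes $\nabla\Phi(Y(u))\cdot\Delta_vY(u)$, because $P$ has degree less than $r$. Finally, $|\Delta_vc|\lesssim N|v|^{\min(\gamma,r)}$. ∎

**Lemma A.4.** Under Assumptions 3.1–3.4, $\|X_t\|_{C^s}$ has finite moments of all orders for every $s<\nu$. Under Assumption 3.5 in addition, these moments are bounded uniformly in $t$ and $\Psi_0$, and

$$\mathbb E\sum_{2^i\le|k|_\infty<2^{i+1}}|h_{\ell,t}^\wedge(k)|^2\le C2^{-2i\nu},\qquad i\ge0,\ 0\le\ell\le L,\ t\ge1. \tag{A.2}$$

*Proof.* Both $\|X_t\|_\infty$ and $\|b_t\|_{C^\gamma}$ are at most $C(1+\|\xi_{t-1}\|_\infty)$.

Write $s=j+\sigma$ with $\sigma\in(0,1]$. If $j\ge1$, then in a derivative of order $j$ of $F_{\theta_0}(X_t,b_t)$, the derivative of order $j$ of $X_t$ occurs only with the coefficient $\partial_xF_{\theta_0}(X_t,b_t)$. The chain and product rules therefore give

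$$[X_{t+1}]_s\le\rho[X_t]_s+C\big(1+\|X_t\|_{C^j}+\|b_t\|_{C^\gamma}\big)^{j+1}+[\xi_t]_s .$$

For $j=0$ this follows from the mean value theorem. Induction on $j$ and Minkowski's inequality prove the moment statements, with uniformity in $t$ when $\rho<1$.

Now let $\rho<1$, and write $|\!|\!|f|\!|\!|:=(\mathbb E\|f\|^2)^{1/2}$. Lemma A.3 gives

$$|\!|\!|\Delta_vX_{t+1}|\!|\!|\le\rho\,|\!|\!|\Delta_vX_t|\!|\!|+C|v|^\nu .$$

Hence $|\!|\!|\Delta_vX_t|\!|\!|\lesssim|v|^\nu$ uniformly in $t$. By Lemma A.3, the same bound holds for $h_{\ell,t}$. To obtain (A.2), take $v=2^{-i-2}\mathbf e_1,\dots,2^{-i-2}\mathbf e_d$ and use Parseval's identity. For every $k$ in the sum, one of these choices satisfies $|e^{2\pi\sqrt{-1}\,k\cdot v}-1|\ge1$. ∎

For an integer $n\ge4$, put

$$\sigma_n^2:=\mathbb E|\Delta_{\mathbf e_1/n}\xi_0(0)|^2,\qquad \nabla_n:=\sigma_n^{-1}\Delta_{\mathbf e_1/n}.$$

We have $\sigma_n\asymp n^{-\nu}$. The lower bound comes from the frequencies with $n/4\le k_1\le n/2$ and $|k|_\infty\le n$.

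The next lemma is the key estimate. It holds simultaneously for all $\Phi$ and $c$, so both may depend on the data.

**Lemma A.5.** There are $\delta\in(0,1)$ and random variables $\Gamma_t\ge1+\|X_t\|_{C^{s_0}}$, with finite moments of all orders, for which the following holds almost surely. Let $n\ge4$ and $M\ge1$, let $\Phi$ be as in Lemma A.3, and let $\|c\|_{C^\gamma}\le2M$. Put $f:=\Phi(X_t,c)$ and $\dot f:=\partial_x\Phi(X_t,c)$. Then

$$\|\dot f\|^2\le\|\nabla_nf\|^2+C\Gamma_tM^{r+1}n^{-\delta}, \tag{A.3}$$

$$|\langle\nabla_nf,\nabla_n\xi_t\rangle|+n^{-1}\|\nabla_n\xi_t\|\le C\Gamma_tM^{r+1}n^{-\delta}. \tag{A.4}$$

Here $C$ depends on $\Phi$ only as in Lemma A.3. Under Assumption 3.5, the moments of $\Gamma_t$ are bounded uniformly in $t$ and $\Psi_0$.

*Proof.* The stationary Gaussian field $\nabla_n\xi_0$ has variance one. Its covariance eigenvalues $\mu_k$ sum to one and satisfy

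$$\mu_k\lesssim n^{2\nu}(1+|k|)^{-d-2\nu}\min(1,|k|/n)^{2r}\lesssim n^{-2\delta_*},\qquad 2\delta_*:=\min(d,2r-2\nu).$$

Define

$$V_1:=(\nabla_n\xi_{t-1})^2-1,\qquad V_2:=\nabla_nm_t\,\nabla_n\xi_{t-1},\qquad V_3:=\nabla_nX_t\,\nabla_n\xi_t .$$

For $s<\nu$ we have $\|\nabla_ng\|_\infty\lesssim n^{\nu-s}\|g\|_{C^s}$. By Lemma A.4, for every $\epsilon>0$ and $p<\infty$, the sup norms of the $V_i$ and of their factors are therefore $O(n^\epsilon)$ in $L^p(\mathbb P)$.

Each Fourier coefficient of $V_1$ belongs to the second Gaussian chaos and has variance $2\sum_j\mu_j\mu_{k-j}\lesssim n^{-2\delta_*}$. Given $m_t$, each Fourier coefficient of $V_2$ is centered Gaussian with variance at most $Cn^{-2\delta_*}\|\nabla_nm_t\|_\infty^2$. The same argument applies to $V_3$ given $X_t$. By equivalence of moments in a fixed chaos, every $V_i^\wedge(k)$ is $O(n^{\epsilon-\delta_*})$ in $L^p(\mathbb P)$, uniformly in $k$.

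For $K\ge1$,

$$\|V_i\|_{\mathcal H^{-s_1/2}}^2\le\sum_{|k|\le K}|V_i^\wedge(k)|^2+K^{-s_1}\|V_i\|^2 .$$

Choose $K=n^{\delta_*/d}$ and a sufficiently small $\epsilon$. We obtain $\delta\in(0,1)$, independent of $p$, such that

$$Z_n:=\sum_{i=1}^3\|V_i\|_{\mathcal H^{-s_1/2}}+n^{-\delta_0}\big(\|\nabla_nX_t\|_\infty+\|\nabla_n\xi_t\|_\infty\big)$$

is $O(n^{-2\delta})$ in every $L^p(\mathbb P)$. Put

$$N_t:=1+\|X_t\|_{C^{s_0}},\qquad \Gamma_t:=N_t^{r+1}\Big(1+\sup_{n\ge4}n^\delta Z_n\Big).$$

For $p>1/\delta$, we have $\mathbb E\sup_n(n^\delta Z_n)^p\lesssim\sum_nn^{-p\delta}<\infty$. This proves the moment statements.

The remaining argument is deterministic. Lemma A.3 gives

$$\nabla_nf=\dot f\,\nabla_nX_t+E,\qquad\|E\|_\infty\lesssim(MN_t)^{r+1}n^{-\delta_0}.$$

Since $X_t=m_t+\xi_{t-1}$, we have $(\nabla_nX_t)^2\ge1+V_1+2V_2$. Consequently,

$$\|\nabla_nf\|^2\ge\|\dot f\|^2+\langle\dot f^2,V_1+2V_2\rangle-C\|E\|_\infty\|\nabla_nX_t\|_\infty,$$

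$$|\langle\nabla_nf,\nabla_n\xi_t\rangle|\le|\langle\dot f,V_3\rangle|+\|E\|_\infty\|\nabla_n\xi_t\|_\infty .$$

The functions $\dot f$ and $\dot f^2$ have norms $O(MN_t)$ in $C^{s_1}$, hence also in $\mathcal H^{s_1/2}$. All error terms are therefore $O((MN_t)^{r+1}Z_n)$. Finally, $n^{-1}\|\nabla_n\xi_t\|\le Z_n$. ∎

### A.3 Proof of Theorem 3.1

For $0\le j\le J$, put

$$f_j:=\partial_x^jF_{\theta_0}(X_t,b_t)-\partial_x^jF_{\widetilde\theta_t}(X_t,\widetilde b_t).$$

Lemma A.5 applies to $f=f_j$ with $c=(b_t,\widetilde b_t)$ and uniform derivative bounds, and $\dot f_j=f_{j+1}$. Write $\Lambda:=\Gamma_tM^{r+1}$.

*Step 1: the first derivative.* Divide the criterion (3.2) by $\sigma_n$. Replacing the observations by the exact fields changes it by at most $Cn^\nu\eta\le C/n$. The true pair $(\theta_0,b_t)$ is feasible, so

$$\|\nabla_n(\xi_t+f_0)\|\le\|\nabla_n\xi_t\|+C/n .$$

Squaring and using (A.4) gives $\|\nabla_nf_0\|^2\lesssim\Lambda n^{-\delta}$. By (A.3), $\|f_1\|^2\lesssim\Lambda n^{-\delta}$.

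*Step 2: higher derivatives.* Suppose that $\|f_j\|^2\lesssim\Lambda n^{-\delta_j}$ with $\delta_j>0$. For any integer $n'\ge4$, (A.3) gives

$$\|f_{j+1}\|^2\lesssim(n')^{2\nu}\|f_j\|^2+\Lambda(n')^{-\delta}.$$

Choose $n'=\lceil4n^{\delta_j/(2\nu+\delta)}\rceil$. Then $\|f_{j+1}\|^2\lesssim\Lambda n^{-\delta_{j+1}}$, where $\delta_{j+1}=\delta_j\delta/(2\nu+\delta)>0$. Starting from $\delta_1=\delta$, we obtain such a bound for every $j\le J$.

*Step 3: inversion.* We have $\|f_j\|_{C^{s_1}}\lesssim\Lambda$. The interpolation inequality

$$\|f\|_\infty\lesssim\|f\|_{C^{s_1}}^{d/(d+2s_1)}\|f\|^{2s_1/(d+2s_1)}$$

yields $\max_{1\le j\le J}\|f_j\|_\infty\lesssim\Lambda n^{-\delta'}$ for some $\delta'\in(0,1)$. Apply Lemma A.2 at each $u\in D$, with $x=X_t(u)$. This gives

$$|\widetilde\theta_t-\theta_0|+\|\widetilde b_t-b_t\|_\infty\le e^{CM}\Gamma_t\,\eta^\kappa,\qquad\kappa:=\frac{\kappa_0\delta'}{r+1}.$$

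On the relevant range, the hidden layers are $CM$-Lipschitz in $(\theta,x,b)$. Moreover, $M\le C(1+\|\xi_{t-1}\|_\infty)$. Hence (3.3) holds with

$$G_t:=\Gamma_t\exp\{C(1+\|\xi_{t-1}\|_\infty)\}.$$

The moment statements follow from Lemma A.5 and the Gaussian tails of $\|\xi_{t-1}\|_\infty$. ∎

### A.4 Proofs of Theorem 3.2 and Theorem 3.3(i)

Fix $T$. Put $\varepsilon_t:=0$ in the setting of Theorem 3.2 and $\varepsilon_t:=G_t\eta^\kappa$ in that of Theorem 3.3. For the analysis only, set $\widetilde X_{T+1}:=X_{T+1}$. Let $S:=\omega^{-1}\sum_{t\le T}\varepsilon_t^2$.

*The ridge identities.* Fix a layer and suppress its index. Write

$$\widetilde\phi_t:=\phi(\widetilde h_{\ell-1,t}),\qquad \Sigma_t:=\omega I+\sum_{i<t}\widetilde\phi_i\otimes\widetilde\phi_i,$$

$$U_t:=\langle\widetilde\phi_t,\Sigma_t^{-1}\widetilde\phi_t\rangle,\qquad q_t:=\|\widetilde b_{\ell,t}-\widehat A_t\widetilde\phi_t\|.$$

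Let $\mathcal L_t$ be the minimum value in (3.5). The objective there equals $\mathcal L_t+\|(A-\widehat A_t)\Sigma_t^{1/2}\|_{\rm HS}^2$. Adding the next squared residual and minimizing gives $\mathcal L_{t+1}-\mathcal L_t=q_t^2/(1+U_t)$, which is the identity of [15].

At the true operator $A$, each residual is at most $C\varepsilon_t$. Thus $\mathcal L_{T+1}\le C\omega(1+S)$, and

$$\sum_{t\le T}\frac{q_t^2}{1+U_t}\le C\omega(1+S),\qquad\max_{t\le T}\|\widehat A_t\|_{\rm HS}^2\le C(1+S). \tag{A.5}$$

For any orthonormal basis $(g_j)$ of the feature space, the rank-one determinant formula and Hadamard's inequality give

$$\sum_{t\le T}\log(1+U_t)=\log\det(\Sigma_{T+1}/\omega)\le\sum_j\log\Big(1+\frac1\omega\sum_{t\le T}\langle\widetilde\phi_t,g_j\rangle^2\Big). \tag{A.6}$$

*Propagation through the layers.* Let $2\le t\le T$. Let $E_\ell$ be the distance in $\mathcal H$ between $h_{\ell,t}$ and layer $\ell$ of $\widehat\Psi_t$ at the input $\widetilde X_t$. Then $E_0\le\varepsilon_t$. Since $\tanh$ and $\phi_\ell$ are Lipschitz, (A.5) gives

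$$E_\ell\le C(1+S)^{1/2}(E_{\ell-1}+\varepsilon_t)+q_{\ell,t}+\varepsilon_1\|h_{\ell-1,t}\|.$$

Therefore

$$R_t\le C(1+S)^L\Big\{\sum_{\ell=1}^Lq_{\ell,t}^2+\varepsilon_t^2+\varepsilon_1^2(1+\|X_t\|^2)\Big\}. \tag{A.7}$$

*Proof of Theorem 3.2.* Here $S=0$ and $\omega=1$. We have $U_{\ell,t}\le\|\phi_\ell(h_{\ell-1,t})\|^2\le C(1+\|X_t\|^2)$. If $\phi_1$ is bounded, then $U_{\ell,t}\le C$, because the hidden layers are bounded. Combine (A.5), (A.7), and $R_1\le C$, and let $T\to\infty$. ∎

*Proof of Theorem 3.3(i).* Theorem 3.1 gives $\mathbb E\varepsilon_t^2\le CT^{-\alpha}$, and hence $\mathbb ES\le C$. By (A.5),

$$\mathbb E\frac{q_{\ell,\tau}^2}{1+U_{\ell,\tau}}\le\frac{C\omega}T=CT^{-\alpha}. \tag{A.8}$$

Apply (A.6) with the real trigonometric basis in each channel, together with the constant feature coordinate. Put $\phi_t:=\phi_\ell(h_{\ell-1,t})$. Using $\log(1+x+y)\le\log(1+x)+y$, we bound the right side of (A.6) by

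$$\sum_j\log\Big(1+\frac2\omega\sum_{t\le T}\langle\phi_t,g_j\rangle^2\Big)+CS .$$

The zero frequencies and the constant coordinate contribute $O(\log(1+T))$ in expectation. The block $2^i\le|k|_\infty<2^{i+1}$ contains a number of basis vectors of order $2^{id}$. By (A.2), the expected energy of $\phi_t$ in this block is $O(2^{-2i(\beta+\nu)})$. Jensen's inequality within each block gives

$$\mathbb E\sum_{t\le T}\log(1+U_{\ell,t})\le C\log(1+T)+C\sum_{i\ge0}2^{id}\log\big\{1+C(T2^{-id})^\alpha\big\}\le CT .$$

The last step follows by splitting the sum at $2^{id}=T$ and using $\alpha>1$.

Hence $\mathbb E\log(1+U_{\ell,\tau})\le C$. Together with (A.8), this shows that $T^\alpha q_{\ell,\tau}^2$ is bounded in probability, uniformly in $T$ and $\Psi_0$. The same is true of $S$, $\|X_\tau\|$, $T^\alpha\varepsilon_\tau^2$, and $T^\alpha\varepsilon_1^2$. Since $\mathbb P(\tau=1)\to0$, the result follows from (A.7). ∎

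### A.5 Proof of Theorem 3.3(ii)

Distinct operators in this class can generate mutually singular laws, so we use a continuous prior instead of a likelihood-ratio argument.

Fix $\theta\in\Theta$ and put $f:=F_\theta(\cdot,0)$. This function is analytic, and it is nonconstant by Lemma A.1. For $g\in\mathcal H^\beta$, take $\mathcal K_1(x)=W_1\langle g,x\rangle$ and $\mathcal K_\ell=0$ for $\ell\ge2$. The resulting operator is

$$\Psi_g(x)(u)=f\big(x(u)+\langle g,x\rangle\big).$$

It belongs to $\mathcal F_\beta$ whenever $\|g\|_{\mathcal H^\beta}$ is below a fixed positive constant.

Let $\varphi_1=1,\varphi_2,\dots$ be the real trigonometric basis, ordered by $|k|$. These are eigenfunctions of $\mathcal Q$, and the eigenvalue of $\varphi_j$ is of order $j^{-1-2\nu/d}$. Draw

$$g=\varsigma\sum_{j=1}^{2T}\zeta_j\varphi_j,\qquad\varsigma:=c_1T^{-1/2-\beta/d},$$

with independent standard normal $\zeta_j$. For small $c_1$, the law of large numbers gives $\mathbb P(\Psi_g\notin\mathcal F_\beta)\to0$. It therefore suffices to bound $\mathbb P(R_t\le yT^{-\alpha})$ under this prior. All $o(1)$ terms below are uniform in $t\le T$ and in the forecasts.

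*Step 1: the remaining uncertainty.* Put $S_t:=\langle g,X_t\rangle$. Let $\mathcal D_t$ be generated by $m$, the entire noise sequence, the randomization of the forecasts, and $S_1,\dots,S_{t-1}$. Since $X_{i+1}=f(X_i+S_i)+\xi_i$, the fields $X_1,\dots,X_t$ and the forecast $\widehat Y_t$ are $\mathcal D_t$-measurable.

Let $\Pi_t$ be the orthogonal projection onto

$$\{\varphi\in\operatorname{span}(\varphi_1,\dots,\varphi_{2T}):\langle\varphi,X_i\rangle=0\text{ for all }i<t\}.$$

Its rank is at least $T$. Passing from $\mathcal D_i$ to $\mathcal D_{i+1}$ reveals one linear functional of $g$, and the choice of this functional is $\mathcal D_i$-measurable. By induction, the conditional law of $g$ given $\mathcal D_t$ is Gaussian with covariance $\varsigma^2\Pi_t$. Thus $S_t$ is conditionally normal with variance $\varsigma^2\|\Pi_tX_t\|^2$.

The pair $(\Pi_t,m_t)$ is independent of $\xi_{t-1}$. Given this pair, $\Pi_tX_t$ is Gaussian on the range of $\Pi_t$, with covariance at least $cT^{-1-2\nu/d}I$. Anderson's inequality gives

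$$\mathbb P\big(\|\Pi_tX_t\|^2\le\tfrac c2T^{-2\nu/d}\big)\le\mathbb P(\chi_T^2\le T/2)=o(1).$$

Hence, with probability $1-o(1)$, the conditional density of $S_t$ is at most $CT^{\alpha/2}$.

*Step 2: sensitivity of the output.* Put $\Upsilon_t:=\|f'(X_t)\|$. Since $m_t$ is bounded, the densities of the variables $X_t(u)$ are all dominated by one integrable function $p^*$. If $\Upsilon_t\le\epsilon$, then $|f'(X_t(u))|\le2\epsilon$ on a set of measure at least $3/4$. Therefore

$$\mathbb P(\Upsilon_t\le\epsilon)\le\frac43\int p^*(x)\mathbf 1\{|f'(x)|\le2\epsilon\}\,dx=:\vartheta(\epsilon).$$

The zeros of $f'$ are isolated, so $\vartheta(\epsilon)\to0$ as $\epsilon\to0$.

Let $\epsilon':=\epsilon/(2\|f''\|_\infty)$. On $\{\Upsilon_t>\epsilon\}$, for all $|s|,|s'|\le\epsilon'$,

$$\|f(X_t+s)-f(X_t+s')\|\ge\tfrac\epsilon2|s-s'|.$$

On this event, the $\mathcal D_t$-measurable set

$$\{s:|s|\le\epsilon',\ \|\widehat Y_t-f(X_t+s)\|^2\le yT^{-\alpha}\}$$

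has diameter at most $4\sqrt y\,T^{-\alpha/2}/\epsilon$. Also $\mathbb P(|S_t|>\epsilon')=o(1)$, because $\mathbb E\|g\|^2\lesssim T^{-2\beta/d}$ and $\mathbb E\|X_t\|^2\le C$.

Combining these facts with Step 1,

$$\mathbb P(R_t\le yT^{-\alpha})\le\vartheta(\epsilon)+C\sqrt y/\epsilon+o(1).$$

Average over $t$, and let $T\to\infty$, then $y\to0$, and then $\epsilon\to0$. ∎

### A.6 Proof of Proposition 3.1

Use only the first channel of each layer. Take $\mathcal K_1(x)=\langle g,x\rangle$ and $\mathcal K_\ell(h)=\int_Dh$ for $\ell\ge2$. The output is the constant function $f(\langle g,x\rangle)$, where $f$ is $a_1$ times the $L$-fold iterate of $\tanh$. In particular, $|f(s)-a_1s|\le C|s|^3$.

Let $N:=\lceil T^{1/(\alpha+1)}\rceil$, and draw

$$g=\varsigma\sum_{j=N+1}^{2N}\zeta_j\varphi_j,\qquad\varsigma:=c_1N^{-1/2-\beta/d}.$$

For small $c_1$, the operator belongs to $\mathcal F_\beta^0$ with probability $1-o(1)$. On this block of basis functions, the eigenvalues of $\mathcal Q$ are of order $\bar\lambda:=N^{-1-2\nu/d}$, and $\varsigma^2\bar\lambda\asymp1/T$.

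The nonconstant Fourier modes of $X_t$ are those of $\xi_{t-1}$. Hence the vectors $p_t:=(\langle X_t,\varphi_j\rangle)_{N<j\le2N}$ are i.i.d., Gaussian, and independent of $\zeta$. With $S_t:=\varsigma\,\zeta^\top p_t$, the only observations that depend on $\zeta$ are

$$\langle X_{t+1},1\rangle=f(S_t)+\langle\xi_t,1\rangle .$$

Their errors are i.i.d. $N(0,\lambda_0)$ and independent of the nonconstant modes.

We have $\mathbb ES_t^6\lesssim(N/T)^3$. Replace $f(s)$ by $a_1s$. The Kullback–Leibler divergence between the two joint laws of $(g,X_1,\dots,X_T)$ is $O(N^3/T^2)$, which tends to zero because $\alpha>1$. The forecast target changes by $o_{\mathbb P}(\sqrt{N/T})$. It is thus enough to treat the linear model.

In that model, the law of $\zeta$ given $X_1,\dots,X_t$ is Gaussian with precision matrix

$$I+\frac{a_1^2\varsigma^2}{\lambda_0}\sum_{i<t}p_ip_i^\top .$$

Since $N\le T$, the standard bound on the norm of a Gaussian matrix gives $\|\sum_{i\le T}p_ip_i^\top\|_{\rm op}\le CT\bar\lambda$ with probability $1-o(1)$. On this event the precision matrix is at most $CI$. Also $|p_t|^2\ge cN\bar\lambda$ with probability $1-o(1)$.

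The conditional variance of $S_t$ is therefore at least $cN/T$ with probability $1-o(1)$. Since $R_t\ge(\langle\widehat Y_t,1\rangle-a_1S_t)^2$,

$$\mathbb P(R_t\le yN/T)\le C\sqrt y+o(1),$$

uniformly in $t\le T$ and in the forecasts. As $N/T\asymp T^{-\alpha/(\alpha+1)}$, the result follows. ∎
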